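\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{microtype}
\usepackage{url}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cl}{cl}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\Lap}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Randomized Polynomial-Time Approximation Scheme for the Monge--Amp\`ere Equation on Convex Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Approximation Scheme for the Canonical Barrier}
\institute{}
\maketitle

\begin{abstract}
The canonical barrier of a proper convex cone $K\subset\R^n$ is the convex solution $F$ of $\det F''=e^{2F}$ that blows up on $\partial K$. We show that on every such cone $F$ is the uniform limit of normalized iterated Laplace transforms. A damped form of the iteration has error at most $2n\log 2/(m+1)$ after an even number $m$ of steps. Hence the number of steps needed to locate the affine spheres of $K$ within a factor $e^{\pm\varepsilon}$ depends neither on $K$ nor on $n$. We deduce that, for each fixed $\varepsilon>0$, the value $F(x)$ can be computed to additive accuracy $\varepsilon n$ in randomized polynomial time. The algorithm works in the real number model and needs only a membership oracle and bounds on the position of $x$ in $K$. The exponent of the running time is $O(1/\varepsilon)$. We also show that repeating the construction of the entropic barrier yields the canonical barrier in the limit, and determine the order of convergence.

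\keywords{Convex cones \and Monge--Amp\`ere equation \and Canonical barrier \and Entropic barrier \and Randomized algorithms}
\end{abstract}

\section{Introduction}

A barrier is of use in conic optimization only if it can be evaluated. Three general constructions give a self-concordant barrier with parameter $n$ on any proper convex cone $K\subset\R^n$. The universal barrier \cite{NN} and the entropic barrier \cite{BE} are defined through integrals of log-concave functions, which random walks estimate in polynomial time \cite{DFK,AK}. The canonical barrier \cite{Hil,Fox} is instead defined by the Monge--Amp\`ere equation
\begin{equation}\label{eq:ma}
 \det F''=e^{2F},\qquad F''\succ0,\qquad F|_{\partial K}=+\infty .
\end{equation}
Its level sets are the complete hyperbolic affine spheres asymptotic to $\partial K$ \cite{Cal,CY}. A discretization of \eqref{eq:ma} on a grid has size exponential in $n$, and Fox \cite[Sect.~1.8]{Fox} names the need to solve this equation as the obstacle to applications.

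One way around the obstacle is symmetry. Hildebrand \cite{HilA} solved \eqref{eq:ma} on the semi-homogeneous cones in $\R^3$. Valiakhmetov, Obzherin, Chernov and Hildebrand \cite{VOCH} reduced it to an ordinary differential equation on six families in $\R^4$, with the aim of computing $F$ numerically, and then classified the semi-homogeneous cones in this dimension \cite{VOCH2}. Their ansatz is built from a function which transforms under $\Aut(K)$ in the same way as $F$.

In this paper we construct a sequence of functions with this transformation law which converges to $F$ on every proper cone, whether or not it has symmetries. The function $e^{-F/n}$ is homogeneous of degree one, so an error $\varepsilon n$ in $F$ amounts to a dilation of the affine spheres by a factor between $e^{-\varepsilon}$ and $e^{\varepsilon}$. We show that this accuracy is reached after $O(1/\varepsilon)$ Laplace transforms, with an absolute constant. This leads to a randomized algorithm that is polynomial in $n$ for each fixed $\varepsilon$. To our knowledge no such algorithm was known.

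The iteration comes from complex geometry. By the Paley--Wiener theorem, two consecutive steps of its undamped form are, up to a constant, one step of Tsuji's iteration of Bergman kernels \cite{Tsu} on the tube domain over $K$. Uniform convergence of Tsuji's iteration is known on compact manifolds \cite{SW} and in noncompact settings of bounded geometry \cite{Yoo,DT}. These results concern a fixed dimension and do not control the number of steps as $n$ grows.

The first step of the iteration compares $F$ with the universal barrier, a problem raised in \cite[Sect.~1.8]{Fox}; see also \cite[Sect.~2.1]{BE}. The Hessian determinant of the universal barrier is governed by an isotropic constant \cite{Kla}, so this comparison can also be obtained from bounds on isotropic constants, whose sharp form is announced in \cite{OAI}. Such bounds lose a fixed multiple of $n$, and a loss of this size in every step would prevent convergence. Our main estimate is that the $k$-th step loses only $O(n/k)$. It follows from a two-sided variance bound. One side is a Cram\'er--Rao type argument fed by Calabi's bound on the Ricci curvature. The other is the Brascamp--Lieb inequality, which was applied to the entropic barrier in \cite{Che}.

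\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$ and $K\subset\R^n$ is a proper cone, i.e., closed, convex, pointed and with non-empty interior $K^\circ$. We write $K^*$ for the dual cone, $F$ and $F_*$ for the canonical barriers of $K$ and $K^*$, and $\B$ for the Euclidean unit ball. Barriers equal $+\infty$ outside the interior of their cone. The indicator $\iota_K$ is $0$ on $K^\circ$ and $+\infty$ elsewhere.

\paragraph{The canonical barrier.}
We use the following facts from \cite{CY,Hil,Fox}. Problem \eqref{eq:ma} has a unique solution $F=F_K$. It is smooth and self-concordant, and
\begin{equation}\label{eq:transform}
 F_{AK}(Ax)=F_K(x)-\log|\det A|,\qquad A\in GL_n(\R).
\end{equation}
In particular $F(\lambda x)=F(x)-n\log\lambda$. Differentiation gives
\begin{equation}\label{eq:euler}
 \ip{F'(x)}{x}=-n,\qquad F''(x)x=-F'(x),\qquad F'''(x)[x]=-2F''(x).
\end{equation}
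The map $x\mapsto x^*=-F'(x)$ is a diffeomorphism of $K^\circ$ onto $(K^*)^\circ$, and
\begin{equation}\label{eq:dual}
 F_*(x^*)=-F(x),\qquad F_*''(x^*)=F''(x)^{-1}.
\end{equation}
By self-concordance, $K$ contains the Dikin ellipsoid $\{x+h:\ip{h}{F''(x)h}\le1\}$ \cite{NN}. This and the same fact for $K^*$ give, for $x\in K^\circ$,
\begin{equation}\label{eq:dikin}
 \ip{y}{F''(x)^{-1}y}\le\ip{y}{x}^2\quad(y\in K^*),\qquad
 \ip{z}{F''(x)z}\le\ip{x^*}{z}^2\quad(z\in K).
\end{equation}

\paragraph{Curvature.}
The Ricci curvature of the Riemannian metric $F''$ is nonpositive. This is \cite[Theorem~1.5]{Fox} and goes back to Calabi \cite{Cal}. Denote partial derivatives by indices and sum over repeated ones. In linear coordinates with $F''=I$ at the point considered, the Ricci tensor of a Hessian metric is $\frac14(F_{iab}F_{jab}-F_{ija}F_{abb})$. From \eqref{eq:ma} we have $F_{abb}=2F_a$, so $F_{ija}F_{abb}=4\delta_{ij}$ by \eqref{eq:euler}. The curvature bound therefore reads
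\begin{equation}\label{eq:calabi}
 (F_{iab}F_{jab})_{i,j}\preceq 4I .
\end{equation}

\paragraph{Two transforms.}
For a function $\psi$ on $\R^n$ put
\begin{equation*}
 \Lap\psi(y)=\log\int_{\R^n}e^{-\ip{y}{z}-\psi(z)}\,dz,\qquad
 \psi^\star(x)=\sup_y\big(-\ip{x}{y}-\psi(y)\big).
\end{equation*}
Both transforms reverse the order of functions and turn an added constant $c$ into $-c$. Hence neither of them increases uniform distances. The function $\Lap\iota_K$ is the universal barrier of $K^*$, and $(\Lap\iota_K)^\star$ is the entropic barrier of $K$. By \eqref{eq:dual} and homogeneity,
\begin{equation}\label{eq:legendre}
 (kF_*)^\star=kF+n(k\log k-k),\qquad k>0.
\end{equation}

\section{Main Results}\label{sec:main}

For real $k\ge1$, with $0\log0=0$, define
\begin{equation*}
\begin{aligned}
 \gamma_-(k)&=\tfrac32k\log k-\tfrac12(k+1)\log(k+1)-k+\tfrac12\log(2\pi e),\\
 \gamma_+(k)&=\tfrac12k\log k+\tfrac12(k-1)\log(k-1)-k+\tfrac12\log(2\pi e),
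\end{aligned}
\end{equation*}
and $\gamma=(\gamma_-+\gamma_+)/2$. Expansion in powers of $1/k$ gives
\begin{gather}
 \gamma_\pm(k)=(k-\tfrac12)\log k-k+\tfrac12\log2\pi\pm\frac1{4k}+O(k^{-2}),\label{eq:stirling}\\
 \gamma_+(k)-\gamma_-(k)=\sum_{i\ge1}\frac{k^{1-2i}}{2i(2i-1)}\le\frac{\log2}{k}.\label{eq:width}
\end{gather}

\begin{theorem}[Laplace transform]\label{thm:laplace}
For every proper cone $K\subset\R^n$, every real $k\ge1$ and every $y\in(K^*)^\circ$,
\begin{equation}\label{eq:main}
 n\gamma_-(k)\ \le\ \log\int_{K^\circ}e^{-(k-1)F(z)-\ip{y}{z}}\,dz-kF_*(y)\ \le\ n\gamma_+(k).
\end{equation}
Among bounds of this form valid in all dimensions, $\gamma_+(k)$ is optimal for every $k$, and $\gamma_-(k)$ cannot be raised above $\log\Gamma(k)=\gamma_+(k)-\frac1{6k}+O(k^{-2})$.
\end{theorem}

We now define the iteration. Let $\theta_1=1$ and $\theta_j\in(0,1]$ for $j\ge2$. Starting from $U_0=\iota_K$ and $k_0=c_0=0$, set
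\begin{equation}\label{eq:iteration}
 U_j=\Lap(\theta_jU_{j-1}),\qquad k_j=\theta_jk_{j-1}+1,\qquad c_j=\gamma(k_j)-\theta_jc_{j-1}.
\end{equation}
The function $U_j$ is considered on the interior of $K_j$, where $K_j=K$ for even $j$ and $K_j=K^*$ for odd $j$. The numbers $k_j$ and $c_j$ depend neither on $K$ nor on $n$. For even $m\ge2$ put
\begin{equation*}
 F^{(m)}=(U_m-nc_m)/k_m .
\end{equation*}
The \emph{plain} iteration has $\theta_j=1$ and $k_j=j$. The \emph{damped} iteration has $\theta_j=(j-1)/j$ for $j\ge2$, so that $k_j=(j+1)/2$ for $j\ge1$. We also define the iterated entropic barriers $\Psi_0=\iota_K$, $\Psi_j=(\Lap\Psi_{j-1})^\star$.

\begin{theorem}[Dimension-free convergence]\label{thm:iteration}
Let $K\subset\R^n$ be a proper cone. The following estimates hold everywhere on $K^\circ$.
\begin{enumerate}
\item For the damped iteration and even $m\ge2$,
\begin{equation*}
 |F^{(m)}-F|\le\frac{2n\log2}{m+1}.
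\end{equation*}
\item For the plain iteration and even $m\ge2$,
\begin{equation*}
 |F^{(m)}-F|\le\frac{n\log2}{2}\cdot\frac{1+\log m}{m}.
\end{equation*}
\item For every $m\ge1$, with $b_m=\sum_{k=1}^m(k\log k-k-\gamma(k))$,
\begin{equation*}
 \Big|\frac{\Psi_m-nb_m}{m}-F\Big|\le\frac{n\log2}{2}\cdot\frac{1+\log m}{m}.
\end{equation*}
No other choice of $b_m$, even one depending on $n$, gives an error $n\cdot o(\log m/m)$ uniformly over all cones and dimensions.
\end{enumerate}
\end{theorem}

A membership oracle decides whether a given point lies in $K$. We charge unit cost for an oracle call, an arithmetic operation or comparison of real numbers, an evaluation of $\exp$ or $\log$, and a uniform random number.

\begin{theorem}[Approximation scheme]\label{thm:algorithm}
There is a randomized algorithm with the following property. It receives a membership oracle for a proper cone $K\subset\R^n$, a point $x\in K^\circ$, numbers $0<r\le R$ with
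\begin{equation*}
 r\B\subset(K-x)\cap(x-K)\subset R\B,
\end{equation*}
and $\varepsilon,\alpha\in(0,1)$. With probability at least $1-\alpha$ it returns a number $\hat F$ with $|\hat F-F(x)|\le\varepsilon n$. Its cost is
\begin{equation*}
 \big(n\log(2R/r)\big)^{O(1)}+(n/\varepsilon)^{O(1/\varepsilon)}\log(2/\alpha),
\end{equation*}
with absolute implied constants.
\end{theorem}

For the Dirichlet problem of Loewner and Nirenberg \cite{LN} this is a bound on the relative error.

\begin{corollary}\label{cor:dirichlet}
Let $D\subset\R^d$ be a convex body given by a membership oracle, with $r\B\subset D\subset R\B$ for given $r\le1\le R$. Let $u$ be the convex solution of $\det u''=(-u)^{-d-2}$, $u|_{\partial D}=0$. Then $u(0)$ can be computed within a factor $e^{\pm\varepsilon}$, with the success probability and cost of Theorem~\ref{thm:algorithm} for $n=d+1$.
\end{corollary}
\begin{proof}
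Let $K=\cl\{(t,tw):t>0,\ w\in D\}$. The function $-n\log(-tu(w))+\frac n2\log n$ of the point $(t,tw)$ solves \eqref{eq:ma}, so $-u(0)=\sqrt n\,e^{-F(1,0)/n}$. Theorem~\ref{thm:algorithm} applies at $x=(1,0)$ with the radii $r/2$ and $2R$.\qed
\end{proof}

\section{The Laplace Transform of the Canonical Barrier}\label{sec:laplace}

Fix $y\in(K^*)^\circ$ and put
\begin{equation*}
 \ell(z)=\ip{y}{z},\qquad \Lambda(k)=\log\int_{K^\circ}e^{-(k-1)F-\ell}\,dz .
\end{equation*}
For $k>1$, let $\E$, $\Var$ and $\Cov$ refer to the probability measure on $K^\circ$ with density proportional to $e^{-(k-1)F-\ell}$.

Write $z=\ell w$ with $w$ in the bounded section $\{\ell=1\}$ of $K^\circ$. By homogeneity, $\ell$ and $w$ are independent, and $\ell$ has the Gamma distribution with shape $kn$. Moreover $F(z)=F(w)-n\log\ell$, and $F(w)$ is bounded below. Thus all polynomials in $|F|$ and $\ell$ are integrable. The function $\Lambda$ is continuous on $[1,\infty)$ and smooth on $(1,\infty)$, with $\Lambda''=\Var F$. Since $\Cov(\ell,\log\ell)=1$ for every Gamma distribution of unit scale,
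\begin{equation}\label{eq:gammamoments}
 \E\ell=\Var\ell=kn,\qquad \Cov(F,\ell)=-n.
\end{equation}

\subsection{The linearized operator}

Let $F^{ij}$ be the entries of $(F'')^{-1}$, and define
\begin{equation*}
 Pu=F^{ij}u_{ij},\qquad [u,v]=F^{ij}u_iv_j,\qquad q=[\ell,\ell].
\end{equation*}
From \eqref{eq:euler} and \eqref{eq:dikin} we get
\begin{equation}\label{eq:table}
 PF=n,\qquad P\ell=0,\qquad [F,F]=n,\qquad [F,\ell]=-\ell,\qquad 0\le q\le\ell^2 .
\end{equation}

\begin{lemma}\label{lem:Pq}
On $K^\circ$ we have $Pq\le2q$.
\end{lemma}
\begin{proof}
Choose linear coordinates with $F''=I$ at the given point. This changes the equation $\log\det F''=2F$ only by an additive constant. Differentiating it twice gives $F_{aaij}-F_{iab}F_{jab}=2\delta_{ij}$. Differentiating the inverse matrix twice, we obtain
\begin{equation*}
 P(F^{ij})=2F_{iab}F_{jab}-F_{ijaa}=F_{iab}F_{jab}-2\delta_{ij}.
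\end{equation*}
By \eqref{eq:calabi} this matrix is at most $2I$. It remains to contract with the constant vector $y$.\qed
\end{proof}

\begin{lemma}\label{lem:score}
Let $k>1$ and $H=q-2(k+1)\ell+k(k+1)n$. Then
\begin{equation*}
 \E H=\E[\ell H]=0,\qquad \E[FH]=n,\qquad \E q=k(k+1)n,\qquad \E H^2\le2k(k+1)n .
\end{equation*}
\end{lemma}
\begin{proof}
By \eqref{eq:ma}, $e^{2F}F^{ij}$ is the cofactor matrix of $F''$, whose rows are divergence free. Hence
\begin{equation*}
 \int(Pu)\,v\,e^{2F}dz=\int u\,(Pv)\,e^{2F}dz
\end{equation*}
for smooth $u,v$ if $v$ has compact support in $K^\circ$. Our probability measure is proportional to $f e^{2F}dz$ with $f=e^{-(k+1)F-\ell}$. By \eqref{eq:table},
\begin{equation*}
 Pf/f=(k+1)^2n-2(k+1)\ell+q-(k+1)n=H .
\end{equation*}

Let $\chi:\R\to[0,1]$ be smooth, compactly supported and equal to $1$ near $0$. Put $\chi_N=\chi(F/N)\chi(\ell/N)$ for $N\ge1$. These functions have compact support in $K^\circ$ and tend to $1$ pointwise. By \eqref{eq:table},
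\begin{equation*}
 [\chi_N,\chi_N]^{1/2}+\big|[\chi_N,\log f]\big|+|P\chi_N|\le C(1+\ell)^2/N
\end{equation*}
with $C$ independent of $N$. Let $u$ be smooth and bounded in modulus by a polynomial in $|F|$ and $\ell$. Taking $v=\chi_Nf$ above, we find
\begin{equation*}
 \E[\chi_NPu]=\E\big[u\,(\chi_NH+2[\chi_N,\log f]+P\chi_N)\big]\longrightarrow\E[uH]\qquad(N\to\infty).
\end{equation*}

The choices $u=1,\ell,F$ give the first three identities. The value of $\E q$ follows from $\E H=0$ and \eqref{eq:gammamoments}. Finally, $u=q$ and Lemma~\ref{lem:Pq} give $\E[qH]\le2\E q$. Since $H$ is orthogonal to $1$ and $\ell$, we have $\E H^2=\E[qH]$.\qed
\end{proof}

\subsection{The variance of the barrier}

\begin{lemma}\label{lem:variance}
For $k>1$,
\begin{equation*}
 \frac nk+\frac{n}{2k(k+1)}\ \le\ \Var F\ \le\ \frac nk+\frac{n}{2k(k-1)} .
\end{equation*}
\end{lemma}
\begin{proof}
The functions $\ell-kn$ and $H$ have mean zero and are orthogonal. Bessel's inequality, \eqref{eq:gammamoments} and Lemma~\ref{lem:score} give
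\begin{equation*}
 \Var F\ge\frac{\Cov(F,\ell)^2}{\Var\ell}+\frac{\E[FH]^2}{\E H^2}\ge\frac nk+\frac{n}{2k(k+1)}.
\end{equation*}

For the upper bound we use the Brascamp--Lieb inequality \cite{BL,BobL}. For a probability density $e^{-W}$ on an open convex set, with $W$ smooth and $W''\succ0$, it states that $\Var u\le\E\ip{u'}{(W'')^{-1}u'}$ for smooth compactly supported $u$. In our case it reads $\Var u\le\E[u,u]/(k-1)$. Applying it to $\chi_Nu$ and letting $N\to\infty$ extends it to $u=F+\ell/(2k)$. For this function, \eqref{eq:gammamoments}, \eqref{eq:table} and Lemma~\ref{lem:score} yield
\begin{equation*}
 \Var u=\Var F-\frac{3n}{4k},\qquad
 \E[u,u]=n-\frac{\E\ell}{k}+\frac{\E q}{4k^2}=\frac{(k+1)n}{4k}.
\end{equation*}
Hence
\begin{equation*}
 \Var F\le\frac{3n}{4k}+\frac{(k+1)n}{4k(k-1)}=\frac nk+\frac{n}{2k(k-1)}.\tag*{\qed}
\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:laplace}}

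Replacing $z$ by $kz$ in the integral gives
\begin{equation*}
 e^{\Lambda(k)}=k^{kn}\int_{K^\circ}e^{-k(F+\ell)}e^{F}dz .
\end{equation*}
The strictly convex function $F+\ell$ attains its minimum at the point $x$ with $x^*=y$. The minimal value is $n-F_*(y)$. The prefactor $e^{F(x)}/\sqrt{\det F''(x)}$ in Laplace's method equals $1$ by \eqref{eq:ma}. Therefore, as $k\to\infty$,
\begin{equation*}
 \Lambda(k)=kF_*(y)+n\big((k-\tfrac12)\log k-k+\tfrac12\log2\pi\big)+o(1).
\end{equation*}
Here $K$ and $y$ are fixed, and no uniformity of the error term is needed. By \eqref{eq:stirling}, both functions
\begin{equation*}
 h_\pm(k)=\Lambda(k)-kF_*(y)-n\gamma_\pm(k)
\end{equation*}
tend to $0$ at infinity.

Lemma~\ref{lem:variance} says exactly that $n\gamma_-''\le\Lambda''\le n\gamma_+''$. Thus $h_-$ is convex and $h_+$ is concave on $(1,\infty)$. A convex function which tends to $0$ at $+\infty$ is nonnegative. Hence $h_-\ge0\ge h_+$, and by continuity this also holds at $k=1$. This proves \eqref{eq:main}.

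\paragraph{Sharpness.}
On a homogeneous cone the middle term of \eqref{eq:main} is independent of $y$, by \eqref{eq:transform}. For the orthant, $F=-\sum_i\log z_i$ and the middle term is $n\log\Gamma(k)$. For the Lorentz cone,
\begin{equation*}
 F=F_*=-\tfrac n2\log(z_1^2-z_2^2-\dots-z_n^2)+\tfrac n2\log n .
\end{equation*}
Integration at $y=(1,0,\dots,0)^T$ shows that the middle term equals
\begin{equation*}
 \log\frac{\pi^{(n-1)/2}\,\Gamma(kn)\,\Gamma\big(\frac{(k-1)n}2+1\big)}{n^{(2k-1)n/2}\,\Gamma\big(\frac{kn+1}2\big)} .
\end{equation*}
By Stirling's formula this is $n\gamma_+(k)+o(n)$ for fixed $k$ and $n\to\infty$. The expansion of $\gamma_+-\log\Gamma$ follows from \eqref{eq:stirling} and Stirling's series.\qed

\section{Convergence of the Iterations}\label{sec:iteration}

We prove Theorem~\ref{thm:iteration}. Set
\begin{equation*}
 d_0=0,\qquad d_j=\theta_jd_{j-1}+\frac{\log2}{2k_j}.
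\end{equation*}
We claim that
\begin{equation}\label{eq:induction}
 |U_j-k_jF_{K_j}-nc_j|\le nd_j\quad\text{on }K_j^\circ .
\end{equation}
This is trivial for $j=0$. If it holds for $j-1$, then $\theta_jU_{j-1}$ is within $n\theta_jd_{j-1}$ of $(k_j-1)F_{K_{j-1}}+n\theta_jc_{j-1}$. Now apply $\Lap$, Theorem~\ref{thm:laplace} for the cone $K_{j-1}$, and \eqref{eq:width}. This gives \eqref{eq:induction} for $j$. The same comparison shows that the integral defining $U_j$ diverges outside $K_j^\circ$, because $\Lap$ of a nonnegative multiple of $F_{K_{j-1}}$ is convex, lower semicontinuous and blows up on $\partial K_j$.

For the damped iteration,
\begin{equation*}
 jd_j=(j-1)d_{j-1}+\frac{j\log2}{j+1},
\end{equation*}
so $d_m\le\log2$. For the plain iteration, $d_m\le\frac{\log2}2(1+\log m)$. Division by $k_m$ proves the first two assertions.

For the third, suppose that $\Psi_{j-1}$ is within $nd$ of $(j-1)F+nb_{j-1}$, where $b_0=0$. Then $\Lap\Psi_{j-1}$ is within $n(d+\frac{\log2}{2j})$ of $jF_*+n\gamma(j)-nb_{j-1}$. By \eqref{eq:legendre}, $\Psi_j$ is within the same distance of $jF+nb_j$. Summation over $j$ gives the estimate.

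On a homogeneous cone $\Psi_m-mF$ is a constant, and the same recursion computes it exactly. By the examples in Section~\ref{sec:laplace}, the values of $(\Psi_m-mF)/n$ for the orthant and the Lorentz cone differ, in the limit $n\to\infty$, by
\begin{equation*}
 \sum_{k=1}^m\big(\gamma_+(k)-\log\Gamma(k)\big)=\tfrac16\log m+O(1).
\end{equation*}
Any normalizing constant misses one of the two values by at least half of their difference. This proves the last assertion.\qed

\section{The Approximation Scheme}\label{sec:algorithm}

We now evaluate the damped iteration at the point $x$ by nested integration. Two difficulties arise. The functions $U_j$ are singular and live on unbounded domains, and each integrand is known only approximately. We treat them in turn.

\subsection{Rounding}

Let $D=(K-x)\cap(x-K)$ and $\rho=2n^2$. From a membership oracle and the radii $r,R$, the ellipsoid method \cite[Sects.~4.3 and 4.6]{GLS} computes an ellipsoid contained in $D$ whose $\rho$-fold concentric enlargement contains $D$. The cost is polynomial in $n$ and $\log(2R/r)$. Since $D=-D$, the centre can be moved to the origin. By \eqref{eq:transform} we may therefore assume that
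\begin{equation*}
 \B\subset D\subset\rho\B .
\end{equation*}
Then $|x|\le\rho$, because $x\in D$.

Put $x_j=x$ for even $j$ and $x_j=x^*$ for odd $j$, so that $x_j\in K_j^\circ$. The point $x^*$ is used only in the analysis. Define the caps
\begin{equation*}
 C_j(T)=\{z\in K_j^\circ:\ip{x_{j+1}}{z}\le T\}.
\end{equation*}
For $z\in K^*$ we have $\ip{x}{z}\ge|z|$, since $x+\B\subset K$. For $z\in K$ we have $\ip{x^*}{z}\ge|z|/\rho$, by \eqref{eq:dikin} and because the Dikin ellipsoid at $x$ lies in $x+D$. Hence
\begin{equation}\label{eq:caps}
 C_j(T)\subset\rho T\B\qquad\text{for all }j.
\end{equation}

\subsection{Truncation to a cube}

Fix an even $m\ge2$ and set
\begin{equation*}
 \eta=\frac1{4m^2n},\qquad S=\frac{2mn}{\eta^2},\qquad T_0=2m^2S,\qquad M=\rho T_0,\qquad Q=[-M,M]^n .
\end{equation*}
The number $M$ is polynomial in $m$ and $n$. With the damped weights $\theta_j$, define
\begin{equation}\label{eq:truncated}
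\begin{aligned}
 V_0(z)&=T_0\min\{t\ge0:z+tx\in K\},\\
 V_j(y)&=\log\int_Qe^{-\ip{y}{z}-\theta_jV_{j-1}(z)}\,dz,\qquad 1\le j\le m .
\end{aligned}
\end{equation}
All $V_j$ are finite and convex on $\R^n$, with Lipschitz constant at most $M\sqrt n$. For $V_0$ this follows from $x+\B\subset K$. For $j\ge1$ the gradient of $-V_j$ is the mean of a probability measure on $Q$.

\begin{lemma}[Truncation]\label{lem:truncation}
We have $|V_m(x)-U_m(x)|\le1$.
\end{lemma}
\begin{proof}
Every point of $\R^n$ has a unique representation $b+tx_j$ with $b\in\partial K_j$ and $t\in\R$. Write $t_\pm=\max(\pm t,0)$. For a function $U$ on $K_j^\circ$ and $T>0$, put
\begin{equation*}
 \widehat U_T(b+tx_j)=U\big(b+(t_++\eta)x_j\big)+Tt_- .
\end{equation*}
For $a,c\ge0$, call $V$ a \emph{$(T,a,c)$-model} of $U$ if
\begin{align}
 V(z)&\le U(z)+a\ip{x_{j+1}}{z}+c&&\text{for }z\in C_j(T),\label{eq:upper}\\
 V(z)&\ge\widehat U_T(z+ax_j)-c&&\text{for }z\in\R^n.\label{eq:lower}
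\end{align}
The function $V_0$ is a $(T_0,0,0)$-model of $U_0$. If $V$ is a $(T,a,c)$-model of $U$ and $0<\theta\le1$, then $\theta V$ is a $(\theta T,a,c)$-model of $\theta U$.

Let $j<m$ and $U=\theta_{j+1}U_j$. This function does not increase when an element of $K_j$ is added to its argument, and $e^{-U}$ is homogeneous of degree $(k_{j+1}-1)n$. Suppose that $V=\theta_{j+1}V_j$ is a $(T,a,c)$-model of $U$, with $S<T\le T_0$. We claim that $V_{j+1}$ is a $(T-S,a+2\eta,c+\eta)$-model of $U_{j+1}=\Lap U$.

\smallskip\noindent\emph{Upper bound.}
Let $y\in C_{j+1}(T-S)$ and $s=\ip{y}{x_j}\in(0,T-S]$. By \eqref{eq:lower},
\begin{equation*}
 e^{V_{j+1}(y)}\le e^{c+as}\int_{\R^n}e^{-\ip{y}{w}-\widehat U_T(w)}\,dw .
\end{equation*}
Integrate along a line $w=b+tx_j$, and put $A=e^{-\ip{y}{b}-U(b+\eta x_j)}$. The half-line $t<0$ contributes $A/(T-s)$. The half-line $t>0$ contributes at least $A/s$, by monotonicity of $U$. Hence the integral over $\R^n$ is at most
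\begin{equation*}
 \Big(1+\frac s{T-s}\Big)\int_{K_j}e^{-\ip{y}{w}-U(w+\eta x_j)}\,dw\le e^{s/S}\,e^{\eta s}\,e^{U_{j+1}(y)} .
\end{equation*}
Since $1/S\le\eta$, we obtain $V_{j+1}(y)\le U_{j+1}(y)+(a+2\eta)s+c$, as required.

\smallskip\noindent\emph{Lower bound.}
Let $y\in\R^n$, and write $w=y+(a+2\eta)x_{j+1}=b+tx_{j+1}$ with $b\in\partial K_{j+1}$. By \eqref{eq:caps} we have $C_j(T)\subset Q$. Thus \eqref{eq:upper} gives
\begin{equation*}
 e^{V_{j+1}(y)+c}\ge\int_{C_j(T)}e^{-\ip{w}{z}-U(z)}\,dz\ge e^{(T-S)t_-}\int_{C_j(S)}e^{-\ip{w}{z}-U(z)}\,dz .
\end{equation*}
The second inequality is trivial for $t\ge0$. For $t<0$, choose $v\in K_j$ with $\ip{b}{v}=0$ and $\ip{x_{j+1}}{v}=1$, which is possible since $b\in\partial K_{j+1}$. Then $C_j(S)+(T-S)v\subset C_j(T)$ and $\ip{w}{v}=-t_-$, and the inequality follows from the monotonicity of $U$.

Now replace $w$ by $y'=b+(t_++\eta)x_{j+1}$. This decreases the last integral. Under the probability density proportional to $e^{-\ip{y'}{z}-U(z)}$, the function $\ip{y'}{z}$ has mean $k_{j+1}n\le mn$, by homogeneity. It is also at least $\eta\ip{x_{j+1}}{z}$. By Markov's inequality, $C_j(S)$ has probability at least
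\begin{equation*}
 1-\frac{mn}{\eta S}=1-\frac\eta2\ge e^{-\eta}.
\end{equation*}
Hence $V_{j+1}(y)\ge U_{j+1}(y')+(T-S)t_--c-\eta$. This proves the claim.

\smallskip\noindent\emph{Induction.}
Put $T_j=\theta_jT_{j-1}-S$. For $1\le j\le m$ we have
\begin{equation*}
 jT_j=T_0-\tfrac12j(j+1)S\ge m^2S,
\end{equation*}
so $n\le mS\le T_j\le T_0$. Therefore $V_m$ is a $(T_m,2m\eta,m\eta)$-model of $U_m$, and $x\in C_m(T_m)$. Evaluating \eqref{eq:upper} and \eqref{eq:lower} at $x$ and using homogeneity, we get
\begin{equation*}
 -k_mn\log\big(1+(2m+1)\eta\big)-m\eta\ \le\ V_m(x)-U_m(x)\ \le\ 2mn\eta+m\eta .
\end{equation*}
Both bounds have modulus at most $4m^2n\eta=1$.\qed
\end{proof}

\subsection{Integration with inexact values}

The next lemma is a form of the result of Applegate and Kannan \cite{AK} on nearly log-concave functions. We include the proof because we need the input error $\beta$ to pass to the output without amplification.

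\begin{lemma}\label{lem:integration}
Let $W$ be convex and $L$-Lipschitz on $Q=[-M,M]^n$, and let $\beta,\delta\in(0,1]$. Suppose that each call of a subroutine at $z\in Q$ returns $W(z)$ with error at most $\beta$, with probability at least $1-p$, independently of other calls. Then $\log\int_Qe^{-W}dz$ can be computed with error at most $\beta+\delta$, with probability at least $0.9-Np$, by at most $N$ calls and other operations. Here $N$ is a fixed polynomial in $n$, $LM$ and $1/\delta$.
\end{lemma}
\begin{proof}
Put $\omega=\lceil2LM\sqrt n+2\rceil$ and $J=\lceil4\omega/\delta\rceil$. Divide $Q$ into $J^n$ equal cubes, and let $\mathcal G$ be the grid of their centres. On each small cube $W$ varies by at most $\delta/4$.

First suppose that the subroutine returns a fixed function $\widetilde W$ on $\mathcal G$ with $|\widetilde W-W|\le\beta$. Put $Z_t=\sum_{g\in\mathcal G}e^{-t\widetilde W(g)}$. Then $\log\big((2M/J)^nZ_1\big)$ is within $\beta+\delta/4$ of the required number.

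For $t\in[0,1]$ let $\pi_t=e^{-t\widetilde W}/Z_t$. Consider the lazy Metropolis chain on $\mathcal G$ which moves from $g$ to a neighbour $g'$ with probability $\frac1{4n}\min(1,\pi_t(g')/\pi_t(g))$. We use the isoperimetric inequality for log-concave functions \cite{AK,LS}. For $f=e^{-tW}$ and a union $A$ of small cubes, it gives
\begin{equation*}
 \int_{\partial A\cap Q^\circ}f\ \ge\ \frac1{\operatorname{diam}Q}\min\Big(\int_Af,\ \int_{Q\setminus A}f\Big).
\end{equation*}
On the closed cube with centre $g$, the function $f$ is within a factor $e^2$ of $e^{-t\widetilde W(g)}$. Hence the conductance of the chain is at least $\kappa=e^{-4}/(4n^{3/2}J)$. Moreover $\min\pi_t\ge J^{-n}e^{-\omega}$. By \cite{SJ}, the distance to $\pi_t$ in total variation after $s$ steps is at most $J^ne^{\omega}(1-\kappa^2/2)^s$. So $\pi_t$ can be sampled to any inverse polynomial accuracy in polynomially many steps.

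Fix $g_0\in\mathcal G$. For $i=0,\dots,\omega-1$, the number $e^{\widetilde W(g_0)/\omega}Z_{(i+1)/\omega}/Z_{i/\omega}$ is the mean under $\pi_{i/\omega}$ of
\begin{equation*}
 e^{-(\widetilde W-\widetilde W(g_0))/\omega}\in[e^{-1},e].
\end{equation*}
By Hoeffding's inequality, polynomially many samples determine all these means within factors $e^{\pm\delta/(2\omega)}$, with probability at least $0.9$. Since $Z_0=J^n$, this gives $\log Z_1$ with error at most $\delta/2$. The number of steps is fixed in advance.

In the general case, store the first answer received at each grid point and reuse it. We may regard the answers at all grid points as drawn beforehand. Define $\widetilde W$ by replacing every answer with error greater than $\beta$ by the true value. The actual run coincides with the run on $\widetilde W$ unless one of its at most $N$ new queries has such an answer. This has probability at most $Np$.\qed
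\end{proof}

\subsection{Proof of Theorem~\ref{thm:algorithm}}

Let $m$ be the smallest even integer with $m\ge6/\varepsilon$, and put $\delta=1/(m+1)$. Let $N$ be the bound of Lemma~\ref{lem:integration} for $L=2M\sqrt n$. It is polynomial in $m$ and $n$. Put $p=1/(10N)$.

For $j=0,\dots,m$ we construct a subroutine which evaluates $V_j$ at any point of $Q$ with error at most $(j+1)\delta$ and failure probability at most $p$. For $j=0$, bisection with the membership oracle suffices. For $j\ge1$ and $y\in Q$, apply Lemma~\ref{lem:integration} to
\begin{equation*}
 W(z)=\ip{y}{z}+\theta_jV_{j-1}(z),
\end{equation*}
with $\beta=j\delta\le1$, using the subroutine for $V_{j-1}$. This succeeds with probability at least $0.8$. The median of $O(\log N)$ independent runs fails with probability at most $p$.

Each level multiplies the cost by $O(N\log N)$. Hence one evaluation of $V_m$ at $x\in Q$ costs $(mn)^{O(m)}=(n/\varepsilon)^{O(1/\varepsilon)}$. Let $\hat V$ be the median of $O(\log(2/\alpha))$ such evaluations. With probability at least $1-\alpha$ we have $|\hat V-V_m(x)|\le1$.

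Return $\hat F=(\hat V-nc_m)/k_m$, corrected by the determinant of the rounding map according to \eqref{eq:transform}. By Lemma~\ref{lem:truncation} and Theorem~\ref{thm:iteration},
\begin{equation*}
 |\hat F-F(x)|\le\frac{4+2n\log2}{m+1}\le\frac{6n}{m+1}\le\varepsilon n.\tag*{\qed}
\end{equation*}

\section{Semi-Homogeneous Cones}\label{sec:semi}

A change of variables in \eqref{eq:iteration} shows by induction that
\begin{equation*}
 F^{(m)}(gx)=F^{(m)}(x)-\log|\det g|,\qquad g\in\Aut(K).
\end{equation*}
On the cones of \cite{VOCH} the canonical barrier has the form $F_0+\phi(t)$, with an explicit summand $F_0$ and an orbit invariant $t$. The iterates therefore have the form $F_0+\phi_m(t)$. For the damped iteration and even $m$,
\begin{equation*}
 \sup_t|\phi_m(t)-\phi(t)|\le\frac{8\log2}{m+1}.
\end{equation*}
This bound holds on the whole range of $t$. It requires no choice of integration constants or asymptotic boundary data, and it includes the two nonabelian families.

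\paragraph{Logarithmic-parabolic cone.}
As an example, consider the cone in $\R^4$ with interior $z>0$, $x>\frac{y^2}{2z}+\frac z2e^{w/z}$. In the notation of \cite{VOCH},
\begin{equation*}
 F=-\tfrac32\log\Delta-\log z+\phi(t),\qquad \Delta=2xz-y^2,\qquad t=\frac wz-\log\frac{\Delta}{z^2}<0 .
\end{equation*}
The interior of the dual cone consists of the points $(a,b,c,-d)^T$ with $a,d>0$ and
\begin{equation*}
 c>\frac{b^2}{2a}+d\log\frac{2d}{a}-d .
\end{equation*}
Integrating over $c$, $b$, $a$ in this order and putting $s=zd$, we obtain
\begin{equation*}
 e^{\Lap\iota_{K^*}}=\Delta^{-3/2}z^{-1}I(t),\qquad
 I(t)=4\sqrt\pi\int_0^\infty\Gamma(s+\tfrac32)\Big(\frac es\Big)^se^{st}\,ds .
\end{equation*}
Theorem~\ref{thm:laplace} for $K^*$ and $k=1$ gives
\begin{equation*}
 \Big(\frac{\pi}{2e}\Big)^2\le I(t)\,e^{-\phi(t)}\le\Big(\frac{2\pi}{e}\Big)^2,\qquad t<0 .
\end{equation*}
The factor $\Gamma(s+\frac32)(e/s)^s$ lies between two positive multiples of $1+s$. Thus
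\begin{equation*}
 \phi(t)=\log\big(|t|^{-1}+|t|^{-2}\big)+O(1)
\end{equation*}
uniformly on $(-\infty,0)$. This sharpens the condition $\phi(t)+4\log|t|\to+\infty$ imposed at $t=-\infty$ in \cite{VOCH}.

\section{Conclusion}\label{sec:conclusion}

The universal and the entropic barrier are the first terms of two iterations which, after normalization, converge to the canonical barrier. Measured by the relative error in the affine spheres, the convergence is uniform over all proper cones in all dimensions. Together with random walk integration, this solves \eqref{eq:ma} at a given point to accuracy $\varepsilon n$ in polynomial time for each fixed $\varepsilon$, without any symmetry assumption.

The algorithm is a complexity result and is not meant for implementation as it stands. Its cost is exponential in $1/\varepsilon$, so it does not supply the accuracy required for Newton steps in polynomial time. We do not know whether a cost polynomial in both $n$ and $1/\varepsilon$ is possible. We also leave open whether $\gamma_-(k)$ in Theorem~\ref{thm:laplace} can be replaced by $\log\Gamma(k)$ for all $k$, that is, whether the orthant is extremal.

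\begin{thebibliography}{99}

\bibitem{AK} Applegate, D., Kannan, R.: Sampling and integration of near log-concave functions. In: Proc. 23rd ACM Symposium on Theory of Computing, pp. 156--163 (1991)

\bibitem{BobL} Bobkov, S.G., Ledoux, M.: From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. Geom. Funct. Anal. \textbf{10}, 1028--1052 (2000)

\bibitem{BL} Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. \textbf{22}, 366--389 (1976)

\bibitem{BE} Bubeck, S., Eldan, R.: The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587. Journal version: Math. Oper. Res. \textbf{44}, 264--276 (2019)

\bibitem{Cal} Calabi, E.: Complete affine hyperspheres I. Symposia Mathematica \textbf{10}, 19--38 (1972)

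\bibitem{CY} Cheng, S.Y., Yau, S.T.: The real Monge--Amp\`ere equation and affine flat structures. In: Proc. 1980 Beijing Symposium on Differential Geometry and Differential Equations, pp. 339--370 (1982)

\bibitem{Che} Chewi, S.: The entropic barrier is $n$-self-concordant. arXiv:2112.10947 (2021)

\bibitem{DT} Dang, Q.-T., T\^o, T.D.: An iterative construction of complete K\"ahler--Einstein metrics. arXiv:2410.12599 (2024)

\bibitem{DFK} Dyer, M., Frieze, A., Kannan, R.: A random polynomial-time algorithm for approximating the volume of convex bodies. J. ACM \textbf{38}, 1--17 (1991)

\bibitem{Fox} Fox, D.J.F.: A Schwarz lemma for K\"ahler affine metrics and the canonical potential of a proper convex cone. Ann. Mat. Pura Appl. \textbf{194}, 1--42 (2015). Numbering as in arXiv:1206.3176

\bibitem{GLS} Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)

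\bibitem{HilA} Hildebrand, R.: Analytic formulas for complete hyperbolic affine spheres. Beitr. Algebra Geom. \textbf{55}, 497--520 (2014)

\bibitem{Hil} Hildebrand, R.: Canonical barriers on convex cones. Math. Oper. Res. \textbf{39}, 841--850 (2014)

\bibitem{Kla} Klartag, B.: Isotropic constants and Mahler volumes. Adv. Math. \textbf{330}, 74--108 (2018)

\bibitem{LN} Loewner, C., Nirenberg, L.: Partial differential equations invariant under conformal or projective transformations. In: Contributions to Analysis, pp. 245--272. Academic Press, New York (1974)

\bibitem{LS} Lov\'asz, L., Simonovits, M.: Random walks in a convex body and an improved volume algorithm. Random Structures Algorithms \textbf{4}, 359--412 (1993)

\bibitem{NN} Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)

\bibitem{OAI} OpenAI: A sharp entropy bound and the simplex inequality for isotropic constants. Preprint, \url{github.com/openai/math} (2026)

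\bibitem{SJ} Sinclair, A., Jerrum, M.: Approximate counting, uniform generation and rapidly mixing Markov chains. Inform. Comput. \textbf{82}, 93--133 (1989)

\bibitem{SW} Song, J., Weinkove, B.: Constructions of K\"ahler--Einstein metrics with negative scalar curvature. arXiv:0704.1005 (2007)

\bibitem{Tsu} Tsuji, H.: Dynamical construction of K\"ahler--Einstein metrics on bounded pseudoconvex domains. arXiv:1311.4038 (2013)

\bibitem{VOCH} Valiakhmetov, A., Obzherin, E., Chernov, A., Hildebrand, R.: One-dimensional symmetry reductions of the Monge--Amp\`ere equation on some semi-homogeneous convex cones in $\R^4$. arXiv:2610.26405 (2026)

\bibitem{VOCH2} Valiakhmetov, A., Obzherin, E., Chernov, A., Hildebrand, R.: Four-dimensional semi-homogeneous convex cones: a complete classification. arXiv:2611.00101 (2026)

\bibitem{Yoo} Yoo, S.: Invariant weighted Bergman metrics on domains. arXiv:2406.19588 (2024)

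\end{thebibliography}

\end{document}
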